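# Coordinating a District without Communication: The Exact Price of Decentralization and Virtual Prices That Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution grids increasingly rely on batteries, heat pumps and vehicle chargers, each of which faces its own uncertain demand. The CityLearn Challenge treats their coordination as a multi-agent learning task, yet its 2021 winner controlled every building separately through hourly virtual prices. In this paper, we determine how much is lost when buildings do not observe one another. For convex building models with independent private disturbances, every centralized controller can be replaced by a decentralized one whose district load is dominated, in convex order, by an explicit transform of the centralized load. The bound is sharp for every bounded load distribution. Consequently, over all district sizes and horizons, the worst cost ratio is exactly $e/(e-1)$ for quadratic cost and exactly $K_3\approx3.105$ for cubic cost. We also show that two common virtual prices per hour attain $K_3$. A guidance signal computed from observed trajectories reaches this guarantee at a rate independent of the number of buildings and of the horizon.

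## 1 Introduction

The cost of serving a district grows faster than linearly in its total load, so buildings that draw power at the same time harm each other. A controller that sees every building can prevent such collisions. However, it needs real-time access to private data and must solve a control problem on a product state space. Local controllers avoid both burdens.

CityLearn (Vázquez-Canteli et al. 2020) was designed to compare such architectures. In the winning entry of Khattar and Jin (2022), each building solves its own convex program with 24 virtual prices. The prices are adapted under a cubic penalty on load, with guidance from observed trajectories. The accompanying analysis concerns convergence to the best parameter within this policy class, which leaves two questions.

1. How far can separately controlled buildings be from the best centralized controller?
2. Is there a guidance signal that provably leads to good prices? The authors note that such a signal is hard to construct or verify.

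We answer both, taking the building's planner to be a convex stochastic program. Suppose that a centralized controller produces a random district load $Y$ in some hour, with quantile function $Q_Y$. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and put

$$
\mathcal D[Y]=\sum_{j\ge1}V_j\,Q_Y(V_j),\qquad V_j=U_1\cdots U_j. \tag{1}
$$

For $Y\equiv1$, this variable has the Dickman distribution. We prove that decentralized controllers can always do as well as $\mathcal D[Y]$, for all convex costs at once, and that in general they can do no better. The contributions are:

- A sharp convex-order inequality for conditional expectations on independent $\sigma$-algebras (Theorem 1).
- The exact worst-case price of decentralization, with matching examples built from charging sessions (Theorem 2 and Corollary 1).
- A virtual-price policy and a guidance rule that attain the optimal cubic constant (Theorem 3).

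### 1.1 Related work

Decentralized decisions under a common convex cost go back to Radner (1962). Seguret et al. (2023) and Jackson and Lacker (2025) bound the loss from decentralization by additive terms that are small when individual interactions are weak. Averaging out the other agents' disturbances is a familiar device in this literature, and we use it too. See also Carpentier et al. (2020) on decentralized information structures. Our bounds are multiplicative and require no building to be small.

The closest result is the decoupling inequality of Makarychev and Sviridenko (2018), which sharpens de la Peña (1990). If $y_i\ge0$ and the $\tilde y_i$ are independent with the same marginals, then $\sum_i\tilde y_i$ is dominated in convex order by $P\sum_i y_i$, where $P$ is an independent Poisson variable of mean one. Letting each building privately simulate the others therefore gives ratios 2 and 5 for quadratic and cubic cost. These are the best general ratios we know how to obtain from earlier work.

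Our Lemma 2 adapts the necessity half of Border's (1991) characterization of reduced-form auctions, in the majorization form of Hart and Reny (2015). Transform (1) plays a role similar to that of the Hardy–Littlewood transform for martingale maxima (Blackwell and Dubins 1963).

Price iterations for deterministic loads appear in Gan, Topcu, and Low (2013), Zhang, Kekatos, and Giannakis (2015), and Li, Motoki, and Zhang (2023). The second of these uses Frank–Wolfe steps, as we do. Singh, Kumar, and Xie (2016) and Jeon, Tong, and Zhao (2026) treat stochastic agents with prices that react to realized conditions. Our prices are fixed before the day begins.

## 2 Preliminaries

### 2.1 Problem setup

A district has $n$ buildings and operates over hours $t\in[T]=\{1,\dots,T\}$. All buildings observe a public signal $w=(w_t)$, such as weather. Building $i$ also observes a private disturbance $\xi_i=(\xi_{it})$, which may include forecasts. In hour $t$ it chooses a vector $a_{it}$ of device actions and storage levels. One coordinate of $a_{it}$ is its grid import $e_{it}$, called its *load*. The trajectory $a_i=(a_{it})_t$ must lie in a set $\mathcal C_i(w,\xi_i)$ almost surely.

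A policy is *centralized* if $a_{it}$ is a function of $w,\xi_1,\dots,\xi_n$ up to hour $t$. It is *decentralized* if $a_{it}$ is a function of $w,\xi_i$ up to hour $t$. For a convex nondecreasing $\phi:[0,\infty)\to[0,\infty)$, the cost is

$$
J=\frac1T\sum_{t=1}^T\mathbb E\,\phi\Big(\sum_{i=1}^n e_{it}\Big).
$$

Let $J_{\rm cen}$ and $J_{\rm dec}$ be its infima over the two classes.

**Assumption 1.** A feasible centralized policy exists, and:

- (a) the processes $w,\xi_1,\dots,\xi_n$ are mutually independent;
- (b) the sets $\mathcal C_i(w,\xi_i)$ are closed, convex and uniformly bounded;
- (c) feasible loads satisfy $0\le e_{it}\le b_i$ for some constants $b_i$.

Each process may have arbitrary dependence over time, and demands may be correlated across buildings through $w$.

### 2.2 Virtual prices and solution functions

Whenever prices are discussed, we take $\phi(x)=x^3$ and no public signal. Finitely many day types announced in advance can be handled by keeping one price vector per type.

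For a bounded random variable $x\ge0$ with independent copies $x^{(1)},x^{(2)},x^{(3)}$, define

$$
r_j(x)=\frac1j\,\mathbb E\big[\max(x^{(1)},\dots,x^{(j)})^j\big]=\int_0^1v^{j-1}Q_x(v)^j\,dv,\qquad j=1,2,3. \tag{2}
$$

Given nonnegative prices $\zeta=(\theta_t,\eta_t)_{t\in[T]}$, building $i$ solves

$$
\min\ \sum_{t=1}^T\big[\theta_t\,r_1(e_{it})+\eta_t\,r_2(e_{it})+r_3(e_{it})\big] \tag{3}
$$

over its own feasible local policies. Thus it pays for its mean load and for its largest load among two or three scenarios. Problem (3) involves no other building. We write $\pi_\zeta$ for the resulting decentralized policy.

**Lemma 1.** *Problem (3) is convex and has a solution. Its optimal load process is almost surely unique.*

## 3 Price adaptation under guidance

Let $\sigma\approx0.643$ be the constant defined in (6) below, and put

$$
\Psi(m,u)=(1+\sigma)m^3+\frac{2}{\sqrt\sigma}\,u^{3/2}.
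$$

The algorithm keeps running averages of two statistics per hour. It sets the prices to the gradient of $\Psi$ at these averages.

**Algorithm 1: Guided adaptation of virtual prices**

Start with $m_t=u_t=0$ for all $t$. For $k=1,2,\dots$:

1. Announce the prices $\zeta^k$ given by $\theta_t=3(1+\sigma)m_t^2$ and $\eta_t=3\sqrt{u_t/\sigma}$.
2. Run $\pi_{\zeta^k}$ for two episodes, with loads $e_{it}$ and $e'_{it}$.
3. Compute the guidance signal
$$\varrho_t^k=\Big(\tfrac12\sum_i(e_{it}+e'_{it}),\ \ \tfrac12\sum_i\max(e_{it},e'_{it})^2\Big).$$
4. Update $(m_t,u_t)\leftarrow(1-1/k)(m_t,u_t)+\varrho_t^k/k$.

The output after $k$ iterations is $\bar\pi^k$, in which each building averages the decisions of $\pi_{\zeta^1},\dots,\pi_{\zeta^k}$. This policy is feasible by convexity. No information is exchanged during an episode.

## 4 Theoretical analysis

We write $X\le_{\rm cx}X'$ if $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for all convex $\phi$, and $X\le_{\rm icx}X'$ if this holds for all nondecreasing convex $\phi$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $N_s$ count those in $(0,s]$. For integrable $z\ge0$, put $\Sigma(z)=\sum_jz(\Gamma_j)$.

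For an integrable random variable $Y\ge0$, define

$$
z_Y(s)=e^{-s}Q_Y(e^{-s}),\qquad H_Y(u)=\int_0^uz_Y(s)\,ds=\int_{e^{-u}}^1Q_Y(v)\,dv .
$$

Taking $V_j=e^{-\Gamma_j}$ in (1) gives $\mathcal D[Y]=\Sigma(z_Y)$. For an integer $c\ge1$, also put

$$
z^{(c)}(s)=\mathbb P(N_s<c),\qquad \mathcal D_c=\Sigma(z^{(c)}).
$$

Both $z_Y$ and $z^{(c)}$ are nonincreasing, and $\mathcal D_1=\mathcal D[1]$.

In the next two statements, $\mathcal F_1,\dots,\mathcal F_n$ are independent $\sigma$-algebras, and $y_1,\dots,y_n\ge0$ are integrable with arbitrary joint law. We put

$$
x_i=\mathbb E[y_i\mid\mathcal F_i],\qquad X=\sum_ix_i,\qquad Y=\sum_iy_i .
$$

**Lemma 2.** *Let $u_1,\dots,u_n\ge0$ have sum $u$. Then $\sum_iH_{x_i}(u_i)\le H_Y(u)$. If all $y_i\le1$ and $Y\le c$, then also $\sum_iH_{x_i}(u_i)\le\int_0^uz^{(c)}$.*

**Theorem 1.** *We have*

$$
X\le_{\rm cx}\mathcal D[Y]. \tag{4}
$$

*If all $y_i\le1$ and $Y\le c$, then*

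$$
X\le_{\rm icx}\mathcal D_c. \tag{5}
$$

The main step is to replace each $x_i$ by the Poisson sum $\mathcal D[x_i]$. This increases every convex cost, and it turns Lemma 2 into a majorization inequality between jump sizes.

Bound (4) allows one building to carry the whole load. Bound (5) covers a feeder that can serve $c$ buildings at full power. Since $\mathcal D_c$ has mean $c$ and variance $\int(z^{(c)})^2<c$, it connects this situation to the mean-field regime as $c$ grows.

**Theorem 2.**

*(a) Under Assumption 1, every centralized policy has a feasible decentralized counterpart with the following properties.*

- *In each hour, conditionally on $w$, the decentralized district load $X$ and the centralized district load $Y$ satisfy (4). They satisfy (5) whenever its hypotheses hold.*
- *No expected convex cost of a single building's trajectory increases.*

*(b) Let $Y\ge0$ be bounded, let $\mathbb E\phi(\mathcal D[Y])<\infty$, and let $\epsilon>0$. There is a district satisfying Assumption 1, with no public signal, in which*

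$$
J_{\rm cen}\le\mathbb E\phi(Y)+\epsilon,\qquad J_{\rm dec}\ge\mathbb E\phi(\mathcal D[Y])-\epsilon .
$$

*Its only loads are charging sessions with arrival times, deadlines and power limits. The same holds with $(c,\mathcal D_c)$ in place of $(Y,\mathcal D[Y])$ and all $b_i=1$.*

The lower bound applies to every decentralized policy, even when each building knows its own future.

**Corollary 1.** *For $\phi(x)=x^p$ with $p\ge1$, the smallest constant such that $J_{\rm dec}\le K_pJ_{\rm cen}$ in every district satisfying Assumption 1 is*

$$
K_p=\sup_Y\frac{\mathbb E\,\mathcal D[Y]^p}{\mathbb E\,Y^p}<\infty,
$$

*where $Y$ ranges over bounded, nonnegative, nonzero random variables. Moreover,*

$$
K_2=\frac e{e-1},\qquad K_3=\frac{\sigma+\omega^2}{(\omega-1)^2},
$$

*where $\sigma>0$ and $\omega>1$ solve*

$$
\int_1^\omega\frac{\sigma+\tau}{\sigma+\tau^2}\,d\tau=1,\qquad
\int_1^\omega(\tau-1)\frac{\sigma+\tau}{\sigma+\tau^2}\,d\tau=\sigma. \tag{6}
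$$

Numerically, $\sigma\approx0.643$, $\omega\approx2.478$ and $K_3\approx3.105$.

The policy in Theorem 2(a) is constructed from a centralized one. The next result obtains the same worst-case guarantee from prices alone.

**Theorem 3.** *Let Assumption 1 hold with $\phi(x)=x^3$ and no public signal. Put $B=\sum_ib_i$.*

*(a) There is a price vector $\zeta^*$ with $J(\pi_{\zeta^*})\le K_3J_{\rm cen}$.*

*(b) If episodes are independent and identically distributed, Algorithm 1 satisfies*

$$
\mathbb E\,J(\bar\pi^k)\le K_3J_{\rm cen}+\frac{CB^3}{\sqrt k}
$$

*for an absolute constant $C$.*

By Corollary 1, no method that outputs a decentralized policy can improve on $K_3$.

Neither independence nor nonnegativity can be dropped from Assumption 1.

- *Independence.* Order $n+1$ hours uniformly at random as $t_0,\dots,t_n$, where $n\ge2$. At the start, building $i$ learns only the unordered pair $\{t_0,t_i\}$, within which it must draw one unit. A centralized controller identifies and avoids $t_0$, at total cost $n$. Any decentralized policy puts expected load $n/2$ on $t_0$, at cost at least $(n/2)^p$.
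- *Nonnegativity.* Let one building draw a unit in a random one of two hours, and let another have one unit to export. If exports cancel imports, only a centralized controller achieves zero cost.

## 5 Results for the CityLearn setting

*Building model.* For given demands and weather, the energy balances, storage updates and device limits used by Khattar and Jin (2022) are linear in the decision variables. This includes self-discharge and time-varying heat pump efficiency. Taking $e_{it}$ to be a bounded variable that is at least zero and at least the net consumption gives Assumption 1(b) and (c). Their building-level ramping cost is convex, so it does not increase in Theorem 2(a).

*Comparison.* The table contrasts our constants with those implied by decoupling. Here $\gamma$ is Euler's constant.

| Quantity | By decoupling | Sharp value |
|---|---|---|
| Quadratic cost ratio | 2 | $e/(e-1)\approx1.582$ |
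| Cubic cost ratio | 5 | $K_3\approx3.105$ |
| Overload $\mathbb E(X-1)_+$ when $Y\le1$ | $1/e\approx0.368$ | $e^{-\gamma}/2\approx0.281$ |

For the last row, $\mathcal D_1$ has mean one and density $e^{-\gamma}$ on $[0,1]$ (Arratia, Barbour, and Tavaré 2003). Hence $\mathbb E(\mathcal D_1-1)_+=\mathbb E(1-\mathcal D_1)_+=e^{-\gamma}/2$.

*Why the guidance should be shared.* Buildings that each minimize their own cubic cost have no constant guarantee. Take two hours and $n$ empty batteries of unit capacity. Each building independently faces a unit demand in the second hour with probability $1/n$. Precharging an amount $a$ costs it $a^3+(1-a)^3/n$, so it chooses $a=1/(1+\sqrt n)$. The district then pays at least $n^{3/2}/8$ in the first hour. Without precharging it pays $\mathbb E\,\mathrm{Bin}(n,1/n)^3\le5$ in total. Common prices reduce this unbounded ratio to at most $K_3$.

*Scope.* Theorem 3 assumes that each building can solve (3) for its own disturbance law. It does not certify the deterministic lookahead used in the competition. Our bounds also do not cover district peak or district ramping, which are not sums of hourly costs.

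## 6 Conclusion and future directions

For convex buildings with independent private disturbances, transform (1) describes exactly the worst-case value of real-time coordination. Under cubic cost, two learned prices per hour achieve the best guarantee available to any decentralized controller. It remains to find the sharp constants for a fixed number of buildings, and to determine how quickly limited communication closes the gap.

## A Proofs of the results

### A.1 Standard facts

The following hold for integrable nonnegative variables (Shaked and Shanthikumar 2007, Chapters 3–4; Last and Penrose 2017).

**(F1)** If $\mathbb P(A)=1-e^{-u}$, then $\mathbb E[Y1_A]\le H_Y(u)$. Equality holds for some such event determined by $Y$ and an independent uniform variable, which is used to break ties.

**(F2)** The following are equivalent: $Y\le_{\rm icx}Y'$; $H_Y\le H_{Y'}$; and $\mathbb E(Y-a)_+\le\mathbb E(Y'-a)_+$ for all $a$. When the means are equal, these imply $Y\le_{\rm cx}Y'$. Both orders are preserved under independent sums.

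**(F3)** The $j$th cumulant of $\Sigma(z)$ is $\int z^j$, when this is finite. In particular, $\mathcal D[x]$ has mean $\mathbb Ex$, and its first three cumulants are the quantities $r_j(x)$ in (2).

Lemmas 3 and 4, used below, are proved in Section A.7.

### A.2 Proof of Lemma 1

Feasible local policies form a closed, bounded, convex subset of $L^2$. It is nonempty by Theorem 2(a), whose proof does not use this lemma. Realize the copies in (2) by evaluating one policy on independent disturbances. Then each $r_j(e_{it})$ is a continuous convex function of the policy, so a minimizer exists by weak compactness.

Let $x,x'$ be the loads of two minimizers in a given hour. At their midpoint, equality must hold in the convexity inequality for $r_3$. The cube is strictly convex and increasing on $[0,\infty)$, so the maxima of $x$ and $x'$ over three common samples agree almost surely.

If $\mathbb P(x<a<x')>0$ for some rational $a$, then with positive probability all three samples lie in this event, and the maxima differ. Hence $x\ge x'$ almost surely, and equality follows by symmetry. Compactness and uniqueness also make the optimal load weakly continuous, hence measurable, in $\zeta$. ∎

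### A.3 Proofs of Lemma 2 and Theorem 1

*Lemma 2.* Adjoin to each $\mathcal F_i$ a uniform variable independent of everything else. This changes neither $x_i$ nor independence. By (F1), choose $A_i\in\mathcal F_i$ with

$$
\mathbb P(A_i)=1-e^{-u_i},\qquad \mathbb E[x_i1_{A_i}]=H_{x_i}(u_i).
$$

By independence, $A=\bigcup_iA_i$ has probability $1-e^{-u}$. Since the $y_i$ are nonnegative,

$$
\sum_iH_{x_i}(u_i)=\mathbb E\sum_iy_i1_{A_i}\le\mathbb E[Y1_A]\le H_Y(u).
$$

Under the additional hypotheses, $\sum_iy_i1_{A_i}\le\min(c,\sum_i1_{A_i})$. The indicators are independent, and $1_{A_i}$ has the law of $\min(1,N_{u_i})$. Their sum is therefore stochastically smaller than $N_u$. Finally, $\mathbb E\min(c,N_u)=\int_0^u\mathbb P(N_s<c)\,ds$. ∎

*Theorem 1.* The $x_i$ are independent. By Lemma 3 and (F2),

$$
X\le_{\rm cx}\sum_i\mathcal D[x_i], \tag{7}
$$

with independent summands on the right. By Lemma 2, the functions $z_i=z_{x_i}$ satisfy the hypothesis of Lemma 4 with $z=z_Y$. Thus $X\le_{\rm icx}\mathcal D[Y]$. Both means equal $\mathbb EY$, which gives (4). Taking $z=z^{(c)}$ gives (5). ∎

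### A.4 Proof of Theorem 2

**Part (a).** Given a centralized policy $(a_i)$, integrate out the other buildings' disturbances:

$$
\bar a_i(w,\xi_i)=\int a_i(w,\xi_i,\xi_{-i})\,\mathbb P(d\xi_{-i}).
$$

For almost every $(w,\xi_i)$, this is an average of points in the closed convex set $\mathcal C_i(w,\xi_i)$, so it is feasible. Its hour-$t$ component depends only on $(w,\xi_i)$ up to hour $t$, so it is decentralized.

By independence, $\bar a_i=\mathbb E[a_i\mid w,\xi_i]$. For fixed $w$, apply Theorem 1 to the loads, with $\mathcal F_i$ generated by $\xi_i$. The claim about local costs is Jensen's inequality.

**Part (b).** We treat the two versions together.

*The district.* Fix $h>0$ and an integer $L\ge2$. Put $n=\lceil h^{-2}\rceil$ and $T=L^{n-1}$. For building $i$, divide the horizon into consecutive blocks of length $\ell_i=L^{i-1}$. Each block is active with probability $1-e^{-h}$, independently across blocks and buildings. Let $\xi_{it}\in\{0,1\}$ indicate activity.

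In the first version, put $c=1$ and $q_i=Q_Y(e^{-ih})$. In the second, put $q_i=1$. Define

$$
d_i=q_i\,\mathbb P\Big(\sum_{l<i}\xi_{lt}<c\Big),
$$

which does not depend on $t$. Building $i$ must satisfy $0\le e_{it}\le q_i\xi_{it}$ and draw exactly $d_i\ell_i$ in each active block. Assumption 1 holds.

*The decentralized optimum.* Uniform charging gives $\bar e_{it}=d_i\xi_{it}$, with district load $\bar X_t$. Let $\phi'$ be the right derivative of $\phi$. For any decentralized policy, convexity gives

$$
\sum_t\mathbb E\phi\Big(\sum_ie_{it}\Big)\ge\sum_t\mathbb E\phi(\bar X_t)+\sum_i\sum_t\mathbb E\big[\phi'(\bar X_t)(e_{it}-\bar e_{it})\big].
$$

The difference $e_{it}-\bar e_{it}$ is a function of $\xi_i$ and vanishes when $\xi_{it}=0$. When $\xi_{it}=1$,

$$
\mathbb E[\phi'(\bar X_t)\mid\xi_i]=\mathbb E\,\phi'\Big(d_i+\sum_{l\ne i}d_l\xi_{lt}\Big),
$$

which is a constant independent of $t$. Since $\sum_t(e_{it}-\bar e_{it})=0$, the double sum vanishes. Hence

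$$
J_{\rm dec}=\mathbb E\,\phi\Big(\sum_id_i\xi_{i1}\Big). \tag{8}
$$

*A centralized policy.* Give priority to the active buildings with the shortest blocks, through the nominal loads

$$
\nu_{it}=q_i\,\xi_{it}\,1\Big\{\sum_{l<i}\xi_{lt}<c\Big\}.
$$

In the $j$th hour of an active block, with energy $E$ still required, building $i$ draws

$$
\min\big\{E,\ \max\{\nu_{it},\,E-q_i(\ell_i-j)\}\big\}.
$$

This rule is causal and respects the power limit. It keeps $E$ between zero and $q_i$ times the number of hours left, so it is feasible.

If $i\le c$ or $q_i=0$, the rule always draws the nominal load. Otherwise $0<d_i<q_i$. Fix an active block, and let $S_j$ be the sum of its first $j$ nominal loads. Each load has mean $d_i$, and the block consists of $L$ independent, identically distributed sub-blocks. Kolmogorov's maximal inequality shows that, for each $\delta>0$,

$$
\mathbb P\Big(\max_j|S_j-d_ij|\le\delta\ell_i\Big)\to1\qquad(L\to\infty).
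$$

On this event, $0\le d_i\ell_i-S_j\le q_i(\ell_i-j)$ for all

$$
j\le\ell_i\Big(1-\frac{\delta}{\min(d_i,\,q_i-d_i)}\Big).
$$

The rule draws the nominal load in all these hours. Thus, for fixed $h$, the expected fraction of hours in which any building deviates tends to zero. Loads are bounded, so

$$
\limsup_{L\to\infty}J_{\rm cen}\le\mathbb E\,\phi\Big(\sum_i\nu_{i1}\Big). \tag{9}
$$

*The limit $h\to0$.* Realize $\xi_{i1}$ as the indicator that $((i-1)h,ih]$ contains one of the points $\Gamma_j$. In the first version, $\sum_i\nu_{i1}$ converges almost surely to $Q_Y(e^{-\Gamma_1})$, which has the law of $Y$. In the second, it converges to $c$. In both it is uniformly bounded, so the right side of (9) tends to $\mathbb E\phi(Y)$ or $\phi(c)$.

For almost every $s$, we have $d_{\lceil s/h\rceil}\to z(s)$, where $z=z_Y$ or $z=z^{(c)}$, respectively. Any finite set of Poisson points eventually occupies distinct cells within $(0,nh]$. Therefore, almost surely,

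$$
\liminf_{h\to0}\sum_id_i\xi_{i1}\ge\Sigma(z).
$$

By Fatou's lemma, the lower limit of (8) is at least $\mathbb E\phi(\Sigma(z))$. Choose $h$ small and then $L$ large. ∎

Since $\mathbb E[\nu_{i1}\mid\xi_{i1}]=d_i\xi_{i1}$, the nominal loads also show that (4) and (5) are themselves sharp.

### A.5 Proof of Corollary 1

Theorem 2(a), integrated over $w$ and summed over hours, gives $J_{\rm dec}\le K_pJ_{\rm cen}$. Theorem 2(b) excludes any smaller constant.

For finiteness, Hölder's inequality gives

$$
\mathcal D[Y]^p\le\Big(\sum_jV_j\Big)^{p-1}\sum_jV_jQ_Y(V_j)^p .
$$

The $V_j$ form a Poisson process of intensity $dv/v$ on $(0,1)$. By the Mecke formula, the right side has expectation

$$
\int_0^1Q_Y(v)^p\,\mathbb E(v+\mathcal D_1)^{p-1}\,dv\le\mathbb E(1+\mathcal D_1)^{p-1}\,\mathbb EY^p .
$$

All moments of $\mathcal D_1$ are finite by (F3). Below, write $Q=Q_Y$ and $r_j=r_j(Y)$.

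*Quadratic cost.* By (F3), $\mathbb E\mathcal D[Y]^2=r_1^2+r_2$. For $\lambda=e/(e-1)$ we have $\int_0^1(\lambda-v)^{-1}dv=1$. Cauchy–Schwarz gives

$$
r_1^2\le\int_0^1(\lambda-v)Q(v)^2\,dv=\lambda\,\mathbb EY^2-r_2 .
$$

Equality holds for the bounded increasing function $Q(v)=1/(\lambda-v)$. Hence $K_2=\lambda$.

*Solvability of (6).* For $\sigma\ge0$ and $\tau\ge1$, the first integrand lies in $[1/\tau,1]$. The first equation therefore determines $\omega(\sigma)\in[2,e]$, continuously in $\sigma$. With this choice, the second integral equals $e-2>0$ at $\sigma=0$ and never exceeds $e-1<2$. The intermediate value theorem gives a solution with $0<\sigma<2$.

*Cubic cost.* Fix any solution of (6), and put $\lambda=(\sigma+\omega^2)/(\omega-1)^2$. Define a function $Q_0(v)$ parametrically by

$$
Q_0=\sqrt{\frac{\sigma+\tau^2}{\lambda}},\qquad v=\frac{\tau-1}{Q_0},\qquad 1\le\tau\le\omega .
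$$

Differentiation gives $Q_0\,dv=\frac{\sigma+\tau}{\sigma+\tau^2}\,d\tau$. Thus $v$ increases from 0 to 1, and $Q_0$ is positive, bounded and increasing. By construction and (6),

$$
\lambda Q_0^2=\sigma+(1+vQ_0)^2,\qquad\int_0^1Q_0\,dv=1,\qquad\int_0^1vQ_0^2\,dv=\sigma .
$$

Write $Q=\rho Q_0$. Jensen's inequality gives

$$
r_1^3\le\int_0^1Q_0\rho^3\,dv,\qquad r_2^{3/2}\le\sqrt\sigma\int_0^1vQ_0^2\rho^3\,dv .
$$

Consequently,

$$
\Psi(r_1,r_2)+r_3\le\int_0^1Q_0\rho^3\big(1+\sigma+2vQ_0+v^2Q_0^2\big)\,dv=\lambda\,\mathbb EY^3. \tag{10}
$$

The arithmetic–geometric mean inequality gives $3mu\le\sigma m^3+2u^{3/2}/\sqrt\sigma$ for $m,u\ge0$. Equivalently,

$$
m^3+3mu\le\Psi(m,u). \tag{11}
$$

By (F3), $\mathbb E\mathcal D[Y]^3=r_1^3+3r_1r_2+r_3$, so (10) and (11) give $K_3\le\lambda$. For $Q=Q_0$ we have $r_1=1$ and $r_2=\sigma$, and every inequality is an equality. Hence $K_3=\lambda$. ∎

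### A.6 Proof of Theorem 3

For a decentralized policy $\pi$, put $R_{jt}(\pi)=\sum_ir_j(e_{it})$ and $G_t=(R_{1t},R_{2t})$. Define

$$
S(\pi)=\frac1T\sum_t\big[\Psi(G_t(\pi))+R_{3t}(\pi)\big].
$$

The function $\Psi$ is convex and nondecreasing in each coordinate, and each $R_{jt}$ is convex. Thus $S$ is convex and, as in Lemma 1, has a minimizer $\pi^*$. We claim that

$$
J(\pi)\le S(\pi)\ \text{ for every decentralized }\pi,\qquad S(\pi^*)\le K_3J_{\rm cen}. \tag{12}
$$

The loads of a decentralized policy are independent across buildings. By (7) and (F3), the third moment of their sum in hour $t$ is at most $R_{1t}^3+3R_{1t}R_{2t}+R_{3t}$. The first claim follows from (11).

For the second, take a centralized policy with district loads $Y_t$, and let $\pi$ be its counterpart from Theorem 2(a). Lemma 2 and Lemma 4(i), with $\psi(x)=x^j$, give $R_{jt}(\pi)\le r_j(Y_t)$. By (10), $S(\pi)$ is at most $K_3$ times the centralized cost. Taking the infimum proves (12).

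Write $\zeta_t=(\theta_t,\eta_t)$. Summing (3) over buildings shows that $\pi_\zeta$ minimizes

$$
\mathcal L_\zeta(\pi)=\frac1T\sum_t\big[\zeta_t\cdot G_t(\pi)+R_{3t}(\pi)\big].
$$

**Part (a).** Put $\zeta_t^*=\nabla\Psi(G_t(\pi^*))$. For any $\pi$, convexity of the $R_{jt}$ and monotonicity of $\Psi$ give, as $\alpha\downarrow0$,

$$
0\le S\big((1-\alpha)\pi^*+\alpha\pi\big)-S(\pi^*)\le\alpha\big[\mathcal L_{\zeta^*}(\pi)-\mathcal L_{\zeta^*}(\pi^*)\big]+o(\alpha).
$$

Thus $\pi^*$ minimizes $\mathcal L_{\zeta^*}$. By Lemma 1 it has the same loads as $\pi_{\zeta^*}$, and (12) applies.

**Part (b).** By homogeneity, assume $B=1$. All guidance signals and their averages then lie in $[0,1]^2$. On this square $\Psi$ is Lipschitz and $\nabla\Psi$ is $\frac12$-Hölder, with absolute constants.

Write $\pi^k=\pi_{\zeta^k}$. Let $g_t^k$ be the value of $(m_t,u_t)$ after iteration $k$, and let $f_t^k=\frac1k\sum_{l\le k}R_{3t}(\pi^l)$. Both are zero for $k=0$. Put

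$$
F_k=\frac1T\sum_t\big[\Psi(g_t^k)+f_t^k\big].
$$

Given the past, $\varrho_t^k$ has mean $G_t(\pi^k)$, and $\zeta_t^k=\nabla\Psi(g_t^{k-1})$. The Hölder bound therefore yields

$$
\mathbb E[F_k\mid\text{past}]\le F_{k-1}+\frac1k\Big(\mathcal L_{\zeta^k}(\pi^k)-\frac1T\sum_t\big[\zeta_t^k\cdot g_t^{k-1}+f_t^{k-1}\big]\Big)+\frac{C_1}{k^{3/2}} .
$$

We have $\mathcal L_{\zeta^k}(\pi^k)\le\mathcal L_{\zeta^k}(\pi^*)$. By convexity of $\Psi$, the expression in parentheses is then at most $S(\pi^*)-F_{k-1}$. With $\Delta_k=\mathbb EF_k-S(\pi^*)$, we obtain

$$
k\Delta_k\le(k-1)\Delta_{k-1}+C_1k^{-1/2},
$$

so $\Delta_k\le2C_1/\sqrt k$.

Each coordinate of $g_t^k-\frac1k\sum_{l\le k}G_t(\pi^l)$ is an average of martingale differences bounded by one. Its expected absolute value is thus at most $k^{-1/2}$. Convexity gives $R_{jt}(\bar\pi^k)\le\frac1k\sum_{l\le k}R_{jt}(\pi^l)$. Since $\Psi$ is monotone and Lipschitz,

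$$
\mathbb ES(\bar\pi^k)\le\mathbb EF_k+\frac{C_2}{\sqrt k}\le S(\pi^*)+\frac{2C_1+C_2}{\sqrt k}.
$$

Now apply (12). ∎

### A.7 Supporting lemmas

**Lemma 3.** *Every integrable $x\ge0$ satisfies $x\le_{\rm cx}\mathcal D[x]$.*

*Proof.* The event $A=\{\Gamma_1\le u\}$ has probability $1-e^{-u}$, and the sum over Poisson points in $(0,u]$ vanishes outside $A$. By (F1),

$$
H_{\mathcal D[x]}(u)\ge\mathbb E\big[\mathcal D[x]\,1_A\big]\ge\mathbb E\sum_{\Gamma_j\le u}z_x(\Gamma_j)=H_x(u).
$$

The means agree, so (F2) applies. ∎

**Lemma 4.** *Let $z_1,\dots,z_n,z$ be nonnegative, nonincreasing and integrable on $(0,\infty)$. Suppose that*

$$
\sum_i\int_0^{u_i}z_i\le\int_0^{u_1+\dots+u_n}z\qquad\text{for all }u_1,\dots,u_n\ge0 .
$$

*Then:*

*(i) $\sum_i\int\psi(z_i)\le\int\psi(z)$ for every nondecreasing convex $\psi\in C^2[0,\infty)$ with $\psi(0)=0$;*

*(ii) $\sum_i\Sigma(z_i)\le_{\rm icx}\Sigma(z)$, where the summands on the left are independent.*

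*Proof.* (i) For $a>0$, let $u_i$ be the length of $\{z_i>a\}$, and put $u=\sum_iu_i$. Then

$$
\sum_i\int(z_i-a)_+=\sum_i\int_0^{u_i}z_i-au\le\int_0^u(z-a)\le\int(z-a)_+ .
$$

Letting $a\downarrow0$ gives $\sum_i\int z_i\le\int z$. The claim follows from the representation

$$
\psi(x)=\psi'(0)x+\int_0^\infty(x-a)_+\,\psi''(a)\,da .
$$

(ii) We use the standard interpolation between infinitely divisible laws (Houdré, Pérez-Abreu, and Surgailis 1998). Let $(Z_\alpha)$ and $(Z'_\beta)$ be independent driftless subordinators such that $Z_1$ has the law of $\sum_i\Sigma(z_i)$ and $Z'_1$ has the law of $\Sigma(z)$. Both have finite mean.

Let $\phi\in C^2$ be convex and nondecreasing, with bounded derivative. Put

$$
W=Z_\alpha+Z'_\beta,\qquad F(\alpha,\beta)=\mathbb E\phi(W),\qquad\psi_W(x)=\phi(W+x)-\phi(W).
$$

Summing the jumps of each subordinator and taking expectations gives

$$
\partial_\alpha F=\mathbb E\sum_i\int\psi_W(z_i(s))\,ds,\qquad
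\partial_\beta F=\mathbb E\int\psi_W(z(s))\,ds .
$$

These derivatives are continuous by dominated convergence, since $0\le\psi_W(x)\le\|\phi'\|_\infty x$. Part (i) gives $\partial_\alpha F\le\partial_\beta F$. Hence $F(1-\tau,\tau)$ is nondecreasing in $\tau$, and $F(1,0)\le F(0,1)$.

Each function $(\,\cdot-a)_+$ is a uniform limit of such functions $\phi$, so (F2) completes the proof. ∎
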